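# Guided Additive TMCMC Relaxes in $O(d\kappa^{3/4})$ Density Evaluations on Smooth Log-Concave Targets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Additive transformation based Markov chain Monte Carlo (TMCMC) moves all $d$ coordinates by one scalar times a vector of signs. Like random walk Metropolis (RWM), it needs only values of the target density, and it is diffusive. On a smooth log-concave target with condition number $\kappa$, both methods can need order $d\kappa$ density evaluations per effectively independent draw, whatever the step size.

We construct a non-reversible version of additive TMCMC that breaks this barrier. It uses $d$ orthogonal sign vectors and keeps, for each, the unused part of its Metropolis test. The step length is the time for which the chosen vector has been waiting. The algorithm leaves any target density exactly invariant. For every log-concave target whose potential is $C^2$ with bounded Hessian, it relaxes in $L^2$ after $O(d\kappa^{3/4})$ expected evaluations, with a universal constant, when tuned using the smoothness bound and $\kappa$. This bounds the Monte Carlo variance and the mixing time from a warm start. Within the one-parameter family considered here, the exponent $3/4$ is exact and the optimal scale is of order $\kappa^{-1/4}$.

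## 1 Introduction

Metropolis algorithms are the usual choice when a density can be evaluated but its gradient is unavailable. Their optimal scaling theory began with Roberts, Gelman and Gilks (1997). For product targets, they showed that a coordinate of RWM converges to a Langevin diffusion, whose speed is largest at acceptance rate $0.234$.

Dutta and Bhattacharya (2014) proposed TMCMC as a more efficient alternative. Dey and Bhattacharya (2017, 2019) derived the diffusion limit of its additive version. They first treated Gaussian steps, and then other steps with finite moments, and bounded supports after a logit transformation. Their aim was to establish an advantage over RWM. However, the two limits are the same diffusion run at different constant speeds, and with Gaussian steps the optimal speed of RWM is the larger one.

This leaves a more basic question. Can moves of the form "one scalar times a sign vector", each judged by a single density evaluation, improve on the *order* of the cost of RWM?

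We show that they can, if the algorithm keeps two numbers for each of $d$ sign vectors. For log-concave targets with a $C^2$ potential and bounded Hessian, the worst-case cost of relaxation falls from order $d\kappa$ to order $d\kappa^{3/4}$. The result is non-asymptotic, and needs neither product structure nor third derivatives. We know of no earlier exact sampler that uses only density values and has a proven cost, on this class, that is linear in $d$ and sublinear in $\kappa$.

The next section fixes the setting.

## 2 Additive TMCMC and the condition number

Let $\pi\propto e^{-U}$ be a probability density on $\mathbb R^d$. Additive TMCMC draws a scalar $\epsilon>0$ and a symmetric random vector $b\in\{-1,1\}^d$. It moves from $x$ to $x+\epsilon b$ with probability $\min\{1,\pi(x+\epsilon b)/\pi(x)\}$.

We use fixed, mutually orthogonal vectors $b_1,\dots,b_d$ of length $\sqrt d$. Taking the rows of a Hadamard matrix makes them sign vectors, but the proofs use only orthogonality. The convergence results require the following.

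**Assumption A.** The function $U:\mathbb R^d\to\mathbb R$ is convex and $C^2$, and
$$|\nabla^2U(x)\,b_j|\le L\sqrt d\qquad\text{for all }x\text{ and }j. \tag{2.1}$$

Let $C_P$ be the smallest constant such that $\operatorname{Var}_\pi(h)\le C_P\,E_\pi|\nabla h|^2$ for all smooth $h$. It is finite for every log-concave density (Bobkov, 1999). We define the condition number by
$$\kappa=L\,C_P .$$

If $mI\preceq\nabla^2U\preceq LI$, then (2.1) holds and $\kappa\le L/m$. In this case we may append independent $N(0,1/L)$ coordinates until the dimension is a power of two, so that a Hadamard matrix exists. If $U(x)=\sum_iV_i(x_i)$ with $0\le V_i''\le L_i$, sign vectors allow the root mean square value $L=(d^{-1}\sum_iL_i^2)^{1/2}$.

## 3 An overview of existing approaches

### 3.1 Reversible samplers that use density values only

Andrieu, Lee, Power and Wang (2024) proved that suitably scaled RWM has spectral gap at least $cm/(Ld)$ when $mI\preceq\nabla^2U\preceq LI$. Secchi and Zanella (2025) obtained the same order for suitably tuned Metropolis within Gibbs. Liu and Tong (2026) and the preprint arXiv:2612.42881 give bounds under weaker isoperimetric assumptions. Random step sizes improve robustness to tuning (Dey and Bhattacharya, 2017; Grazzi, Livingstone and Riou-Durand, 2026). Section 8 shows, however, that no step distribution improves the worst-case order $d\kappa$ for additive TMCMC.

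### 3.2 Samplers with momentum that use gradients

For log-concave targets, kinetic Langevin dynamics and exact randomized Hamiltonian dynamics relax in time of order $\sqrt{C_P}$, against $C_P$ for the Langevin diffusion. See Cao, Lu and Wang (2023), Lu and Wang (2022), and Eberle and Lörler (2024).

These results concern continuous flows. Metropolized leapfrog discretization needs order $d^{1/4}$ gradients per unit time on product targets (Beskos et al., 2013). With finite differences, this is order $d^{5/4}$ evaluations. OpenAI (2026) reduced the number of gradient queries for approximate sampling to $d^{o(1)}$ when the condition number is at most two. For Gaussian targets with an explicitly given precision matrix, acceleration follows from matrix splittings (Fox and Parker, 2017).

### 3.3 Metropolis algorithms with memory

The guided walk of Gustafson (1998) keeps its direction until a proposal is rejected. Creutz (1983) replaced the Metropolis test by a stored energy, and Neal (2020) updated the uniform variable of the test non-reversibly.

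The coordinatewise integrator of Nishimura, Dunson and Lu (2020) stores a direction and an energy for each coordinate, as a Laplace momentum. **Our guided move, for a given step length, is their update.** Nishimura, Zhang and Suchard (2021) studied the corresponding continuous flow and observed large gains on correlated targets.

What we add is the rule for the step length, the refreshments, and the proof of acceleration. Letting each component catch up with a common clock is reminiscent of asynchronous integrators in mechanics (Lew, Marsden, Ortiz and West, 2003). The last step of our proof is the modified-norm argument of Dolbeault, Mouhot and Schmeiser (2015), with Bochner's inequality used as in Cao, Lu and Wang (2023). We claim no novelty for that step. The main new estimate is Lemma 6.3, which controls the effect of finite steps with no loss in the dimension.

Section 4 gives the algorithm and the main theorem, which Sections 5 and 6 prove. Section 7 determines the optimal scale, Section 8 makes the comparison with ordinary TMCMC and RWM, and Section 9 concludes.

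## 4 Guided additive TMCMC

### 4.1 The algorithm

Fix a scale $\ell\in(0,1]$. The state is $(x,p,\epsilon)\in\mathbb R^d\times\mathbb R^d\times[0,\infty)^d$. For the vector $b_j$, the sign $s_j=\operatorname{sign}(p_j)$ is its current direction, $|p_j|$ is its stored energy, and $\epsilon_j$ is its pending step. Write
$$x^{(j)}=x+\frac{s_j\epsilon_j}{\sqrt{Ld}}\,b_j,\qquad \Delta_j=U(x^{(j)})-U(x),\qquad r(t)=1+\frac{\ell}{(\ell+|t|)^2}.$$

---

**Algorithm 4.1 (Guided additive TMCMC).** All pending steps $\epsilon_j$ grow at speed $\ell$. For each $j$, the following moves occur at the stated rates, on independent clocks.

1. **Guided move, rate $1$.** If $|p_j|>\Delta_j$, set $x\leftarrow x^{(j)}$ and $p_j\leftarrow p_j-s_j\Delta_j$. Otherwise set $p_j\leftarrow-p_j$. In both cases set $\epsilon_j\leftarrow0$.
2. **Ordinary move, rate $1$.** Draw a fair sign $s$ and an exponential variable $\eta$ of mean $\ell$. Propose $x+s\eta\,b_j/\sqrt{Ld}$ and apply the usual Metropolis test. Leave $p$ and $\epsilon$ unchanged.
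3. **Step refreshment, rate $\ell$.** Redraw $\epsilon_j$ from the exponential law of mean $\ell$.
4. **Momentum refreshment, rate $\ell^3r(p_j)$.** Redraw $p_j$ from the density proportional to $r(t)e^{-|t|}$.
5. **Low-energy refreshment, rate $1$.** If $|p_j|<\Delta_j$, redraw $|p_j|$ from the standard exponential law truncated to $(0,\Delta_j)$, keeping $s_j$.

---

With $U(x)$ stored, moves 1, 2 and 5 cost one evaluation each and the others cost none. Running for time $t$ therefore costs a Poisson number of evaluations with mean $3dt$.

Let $\mu$ be the law under which $x\sim\pi$, each $p_j$ has density $e^{-|t|}/2$, and each $\epsilon_j$ is exponential with mean $\ell$, all independently.

**Lemma 4.1.** *For any target density $\pi$, Algorithm 4.1 leaves $\mu$ invariant.*

*Proof.* Fix $\epsilon_j$. On the set $\{|p_j|>\Delta_j\}$ consider the map
$$(x,s_j,|p_j|)\mapsto(x^{(j)},-s_j,|p_j|-\Delta_j), \tag{4.1}$$
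and extend it by the identity elsewhere. It is an involution. It preserves Lebesgue measure, being a shear followed by a translation, and it conserves $U(x)+|p_j|$. The guided move is this map followed by a change of sign of $p_j$. Hence it preserves the law of $(x,p)$.

Consider first the process with only the growth of $\epsilon$ and move 1. The $\epsilon_j/\ell$ are the ages of independent unit-rate Poisson processes, so their product exponential law is stationary. Given the initial ages and the clocks, $(x,p)$ undergoes a composition of measure-preserving maps. Thus $\mu$ is invariant for this process. Moves 2–5 have bounded rates and are each $\mu$-reversible, so adding them retains invariance. ∎

### 4.2 Why the waiting time is used as the step length

This subsection is heuristic and is not used in the proofs. Take $L=1$, use coordinates along the $b_j$, and suppose that $U$ is constant along a unit vector $w$. An accepted guided move changes $p_k$ by about $-\epsilon_k\partial_kU$.

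If step lengths were drawn afresh, the directions would receive unequal totals. The momentum $\sum_kw_kp_k$ would then gain variance of order $\ell^2$ per unit time. A velocity of order $\ell$ would last for a time $\ell^{-2}$, giving a diffusion constant of order one, as for RWM.

With accumulated steps the totals are balanced, and
$$\sum_kw_k\{p_k-(\epsilon_k-\ell)\partial_kU\}$$
gains variance of order only $\ell^3$ per unit time. The diffusion constant along $w$ becomes $1/\ell$. Smaller steps therefore give faster exploration, until the motion is ballistic across the whole target.

### 4.3 Formal convergence result for log-concave targets

Let $P_t$ be the transition semigroup of Algorithm 4.1, and let $\|\cdot\|$ be the norm of $L^2(\mu)$.

**Theorem 1.** *There is a universal constant $C$ with the following property. Under Assumption A, for every $d$, every $\ell\in(0,1]$ and every $F\in L^2(\mu)$ of mean zero,*
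$$\|P_tF\|\le2\exp\left\{-\frac{t}{C(\ell^{-3}+\ell\kappa)}\right\}\|F\|,\qquad t\ge0 .$$
*In particular, for $\ell=\kappa^{-1/4}$, the norm is halved after $O(d\kappa^{3/4})$ expected evaluations.*

For the proof we pass to the coordinates $\sqrt{L/d}\,\langle b_j,x\rangle$, and keep the names $x$ and $U$.- A guided move now proposes to add $s_j\epsilon_j$ to $x_j$.
- We have $|\nabla\partial_jU|\le1$ and $0\le\partial_j^2U\le1$.
- The Poincaré constant is $\kappa$.

Since $E(\partial_jU)^2=E\,\partial_j^2U\le1$, the Cramér–Rao inequality gives $\kappa\ge\operatorname{Var}(x_j)\ge1$. Throughout, $\lesssim$ hides a universal constant.

## 5 Estimates along a single direction

In this section all coordinates but one are fixed. Thus $x\in\mathbb R$ has density $\nu\propto e^{-u}$ with $0\le u''\le1$. The variables $p$ and $\epsilon$ are independent of $x$ and of each other, with their laws under $\mu$. Expectations and norms refer to this joint law.

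Put $s=\operatorname{sign}(p)$ and $h^+=h(x+s\epsilon)$, and let $\Delta=u^+-u$. Let $R=\{|p|\le\Delta\}$ be the rejection event, and let $(\tilde x,\tilde p)$ be the result of the guided move. Define
$$Dh=h(\tilde x)-h(x)=(h^+-h)\mathbf 1_{R^c},\qquad \mathcal E(h)=\tfrac12E(Dh)^2 .$$
Given $(x,s,\epsilon)$, acceptance has probability $e^{-\Delta_+}$. Hence $\mathcal E$ is the Dirichlet form of the ordinary move.

With $Y=\ell(1+|u'(x)|)\ge\ell$ and $B=1+\epsilon/\ell$, we have
$$|\Delta|\le B^2Y,\qquad \ell\,|(u')^+|\le BY. \tag{5.1}$$
The variable $B$ is independent of $x$, and its moments are universal constants. So powers of $B$ can be absorbed into $\lesssim$ when taking expectations.

Fix $w\in C_c^\infty(\mathbb R)$ and put
$$N=\ell\|w'\|+\ell^3\|w\|.$$

### 5.1 Preliminary inequalities

**Lemma 5.1.**

*(a) For locally Lipschitz $h$, $\ \mathcal E(h)\le\ell^2\|h'\|^2$.*

*(b) For $n\in\{2,3,4,6\}$, $\ E[w^2\min(Y^n,Y^2)]\lesssim\ell^{n-6}N^2$. Also $E[w^2\min(Y^7/\ell,Y^2)]\lesssim N^2$.*

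*(c) $E[(Dw)^2(1+\Delta^2)]\lesssim N^2$.*

*Proof.* (a) By log-concavity,
$$\nu(x)e^{-\Delta_+}=\min\{\nu(x),\nu(x+s\epsilon)\}\le\nu(x+st),\qquad 0\le t\le\epsilon .$$
Also $(h^+-h)^2\le\epsilon\int_0^\epsilon h'(x+st)^2dt$. Integrate over $x$ and use $E\epsilon^2=2\ell^2$.

(b) Let $2\le n\le7$ and $\lambda>0$. Put $\theta(t)=\min(\lambda|t|^{n-2},1)$ and $X=E[w^2(u')^2\theta(u')]$. The function $u'\theta(u')$ is Lipschitz, with derivative between $0$ and $(n-1)\theta(u')$ almost everywhere. Integration by parts gives
$$X=E\big[(w^2u'\theta(u'))'\big]\le2\|w'\|X^{1/2}+(n-1)E[w^2\theta(u')].$$
Split the last expectation according to whether $(u')^2\ge2n$. This bounds the last term by $X/2+C\lambda\|w\|^2$. Therefore $X\lesssim\|w'\|^2+\lambda\|w\|^2$. Treating the set $\{|u'|\le1\}$ separately, we obtain
$$E\big[w^2\min\{\lambda(1+|u'|)^n,(1+|u'|)^2\}\big]\lesssim\|w'\|^2+\lambda\|w\|^2 .$$
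Multiply by $\ell^2$. The choice $\lambda=\ell^{n-2}$ gives the first claim, and the choice $n=7$, $\lambda=\ell^4$ gives the second.

(c) Part (a) covers the event $\{|\Delta|\le1\}$. On acceptance, the involution (4.1) exchanges $x$ and $\tilde x$ and preserves $|\Delta|$. So the remaining contribution is at most
$$8E[w^2\Delta^2\mathbf 1_{\{|\Delta|>1\}}]\le8E[w^2\min(\Delta^6,\Delta^2)].$$
Now use (5.1) and part (b). ∎

**Lemma 5.2.** *For every $f\in L^2(\nu)$ there is a locally Lipschitz $h$ with*
$$\|f-h\|^2+\ell^2\|h'\|^2\lesssim\mathcal E(f).$$

*Proof.* Translate so that $0$ is a mode of $\nu$. Put $a(x)=\operatorname{sign}(x)(|x|-\ell)_+$ and $I(x)=[a(x)-\ell,a(x)+\ell]$.

If $y\in I(x)$, then $|x-y|\le2\ell$ and $\nu(y)\ge e^{-2}\nu(x)$. Indeed, for $|x|\ge2\ell$ the point $y$ lies between $0$ and $x$. Otherwise $|y|\le2$, and so $u(y)-u(0)\le2$.

Let $\rho(t)=\ell^{-1}(1-|t|/\ell)_+$ and $h(x)=\int f(y)\rho(y-a(x))\,dy$. Since $\int\rho=1$, $\int\rho'=0$ and $|a'|\le1$, the Cauchy–Schwarz inequality gives, almost everywhere,
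$$(f(x)-h(x))^2+\ell^2h'(x)^2\le\frac3\ell\int_{I(x)}(f(y)-f(x))^2dy .$$
Integrate against $\nu$ and compare with
$$\mathcal E(f)=\frac1{4\ell}\iint(f(y)-f(x))^2e^{-|x-y|/\ell}\min\{\nu(x),\nu(y)\}\,dx\,dy. \qquad ∎$$

### 5.2 Action of the guided move on the corrected momentum

Let $c$ be $u'$ truncated to $[-1/\ell,1/\ell]$, and put
$$\varphi=w(x)\{p-(\epsilon-\ell)c(x)\}.$$
The growth of $\epsilon$ and the guided move together have generator
$$\mathcal A\varphi=\ell\,\partial_\epsilon\varphi+\varphi(\tilde x,\tilde p,0)-\varphi(x,p,\epsilon).$$
Substitution gives
$$\mathcal A\varphi=w(\tilde x)\tilde p-wp+(\epsilon-\ell)wc+\ell D(wc). \tag{5.2}$$
Let $K$ be the Markov kernel of move 5. It is an orthogonal projection in $L^2$.

**Lemma 5.3.** *We have $\mathcal A\varphi=-\ell wu'+T_1+T_2+T_3$, where*
$$E\big[T_1^2/r(p)\big]\lesssim N^2,\qquad \|T_2\|\lesssim\ell^{-1}N,\qquad\|T_3\|\lesssim\ell^{-3/2}N .$$
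*Moreover, $E[T_2\mid x,p]=0$ and $T_3=2(K\varphi-\varphi)$.*

*Proof.* For $\Delta>0$, let $\bar p=1-\Delta/(e^\Delta-1)$. This is the mean of a standard exponential variable truncated to $(0,\Delta)$. Put $\zeta=u'-c$. We have
$$\tilde p=p-s\Delta+s(\Delta-2|p|)\mathbf 1_R,\qquad D(wc)=(Dw)c^++w(c^+-c)(1-\mathbf 1_R).$$
Inserting these into (5.2) gives the decomposition, with
$$\begin{aligned}
T_1&=(Dw)(p-s\Delta+\ell c^+)-w\{(\epsilon-2\ell)\zeta+\ell\zeta^+\}\\
&\qquad+w\{s(\Delta-2\bar p)-\ell(c^+-c)\}\mathbf 1_R,\\
T_2&=w\Big\{\ell\big((u')^+-u'\big)-\int_0^\epsilon\big(u'(x+st)-u'(x)\big)dt\Big\},\\
T_3&=2ws(\bar p-|p|)\mathbf 1_R .
\end{aligned}$$

*First term of $T_1$.* Given $(x,s,\epsilon)$ and acceptance, $|p-s\Delta|$ is $\Delta_-$ plus a standard exponential variable. Also $\ell|c^+|\le1$. By Lemma 5.1(c), this term has norm $\lesssim N$. This suffices, because $r\ge1$.

*Second term of $T_1$.* By (5.1), both $\ell|\zeta|$ and $\ell|\zeta^+|$ are at most $(BY-1)_+\le B^3\min(Y^3,Y)$. By Lemma 5.1(b) with $n=6$, this term also has norm $\lesssim N$.

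*Third term of $T_1$.* For $\Delta>0$,
$$0\le\Delta-2\bar p=\Delta\coth(\Delta/2)-2\le\min(\Delta^2,\Delta).$$
Also $\ell|c^+-c|\le B\ell^2$. So the expression in braces is $\lesssim B^4\min(Y^2,Y)$ in absolute value. The definition of $r$ gives
$$E[\mathbf 1_R/r(p)\mid x,s,\epsilon]\le\min\{1,\Delta_+(\ell+\Delta_+)^2/\ell\}\lesssim B^6\min(1,Y^3/\ell).$$
The contribution to $E[T_1^2/r(p)]$ is thus $\lesssim E[w^2\min(Y^7/\ell,Y^2)]\lesssim N^2$.

*The term $T_2$.* We have $|T_2|\le|w|(\ell\epsilon+\epsilon^2/2)$, so $\|T_2\|\lesssim\ell^2\|w\|$. The exponential law satisfies $E\int_0^\epsilon\psi(t)\,dt=\ell E\psi(\epsilon)$. Hence $E[T_2\mid x,p]=0$.

*The term $T_3$.* The identity $T_3=2(K\varphi-\varphi)$ is immediate. Further, $\|T_3\|^2\le4E[w^2\min(\Delta_+^3,\Delta_+^2)]$. Apply (5.1) and Lemma 5.1(b) with $n=3$. ∎

The next lemma shows that, against functions of position, $\mathcal A\varphi$ acts as $\ell$ times the weighted divergence of $w$. The error is measured by the Dirichlet form, which will allow summation over directions without a factor depending on $d$.

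**Lemma 5.4.** *For every $f\in L^2(\nu)$,*
$$\big|E\big[f\{\mathcal A\varphi-\ell(w'-u'w)\}\big]\big|\lesssim\ell^{-3/2}N\,\mathcal E(f)^{1/2}.$$

*Proof.* Take $h$ from Lemma 5.2. Since $r\le2/\ell$, Lemma 5.3 shows that the expression in braces has norm $\lesssim\ell^{-3/2}N$. This deals with $f-h$. After integration by parts, it remains to prove
$$\big|E[h\,\mathcal A\varphi]+\ell E[h'w]\big|\lesssim\|h'\|N. \tag{5.3}$$

Use (5.2). The term $(\epsilon-\ell)wc$ contributes zero. By reversibility of the ordinary move and Lemma 5.1(a),
$$\ell\,|E[hD(wc)]|\le\ell^3\|h'\|\,\|(wc)'\|\le\ell^3\|h'\|\big(\ell^{-1}\|w'\|+\|w\|\big)\le\|h'\|N .$$

For the remaining terms, invariance and then the involution (4.1) give
$$E\big[h(x)\{w(\tilde x)\tilde p-wp\}\big]=-E[(Dh)\,w(\tilde x)\tilde p]=-E[(Dh)\,wp].$$
Put $q(t)=(1+t_+)e^{-t_+}$, so that $E[\,|p|\mathbf 1_{R^c}\mid x,s,\epsilon]=q(\Delta)$. With $\epsilon^*$ an independent copy of $\epsilon$,
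$$\begin{aligned}
E[(Dh)wp]&=E\Big[w(x)q(\Delta)\int_0^\epsilon h'(x+st)\,dt\Big]\\
&=\ell\,E\big[w(x)\,h'(x+s\epsilon)\,q\big(u(x+s\epsilon+s\epsilon^*)-u(x)\big)\big].
\end{aligned}$$
Take $x+s\epsilon$ as the new position variable and reverse the sign $s$. The last expression becomes $\ell E[h'w^+Q]$, where
$$Q=e^{-\Delta}q(\Delta^*-\Delta),\qquad\Delta^*=u(x-s\epsilon^*)-u(x).$$
Therefore (5.3) follows from the two bounds
$$\|(w^+-w)Q\|\lesssim N,\qquad\big\|w\,(E[Q\mid x]-1)\big\|\lesssim\ell^{-1}N. \tag{5.4}$$

If $\Delta\ge0$, then $Q\le e^{-\Delta}$. If $\Delta<0$, convexity gives $\Delta^*\ge0$, and then $Q=e^{-\Delta^*}(1+\Delta^*+|\Delta|)\le1+|\Delta|$. In both cases $Q^2\le2(1+\Delta^2)e^{-\Delta_+}$. Lemma 5.1(c) now gives the first bound in (5.4).

For the second, put $Z=|\Delta|+|\Delta^*|$. We have $|Q-1+\Delta|\lesssim\min(Z^2,Z)$. For $Z\le1$ this follows from $0\le1-q(t)\le t^2/2$, and for $Z>1$ from $Q\le1+Z$. Symmetry of $s$ gives $0\le E[\Delta\mid x]\le\ell^2$. Applying (5.1) to both $\Delta$ and $\Delta^*$, we obtain
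$$|E[Q\mid x]-1|\lesssim\min(Y^2,Y).$$
Lemma 5.1(b) with $n=4$ completes the proof. ∎

## 6 Convergence of the $d$-dimensional process

### 6.1 The generator and its dissipation

A subscript $j$ now marks an object of Section 5 in direction $j$. Inner products and norms are those of $L^2(\mu)$, and $\Pi F=E[F\mid x]$.

The semigroup is strongly continuous, since $P_tF\to F$ boundedly and pointwise for bounded continuous $F$. Its generator is $\mathcal G=\mathcal G_0+\mathcal S$. Here $\mathcal G_0$ generates the $\mu$-preserving process consisting of the growth of $\epsilon$ and move 1. The operator $\mathcal S$, which collects moves 2–5, is bounded, self-adjoint and non-positive.

We apply $\mathcal G_0$ only to functions that are affine in $\epsilon$. These functions, their $\epsilon$-derivatives and their values after a guided move are all square integrable. By Dynkin's formula they lie in the domain of $\mathcal G_0$, and on them $\mathcal G_0=\sum_j\mathcal A_j$.

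Let $M_j$ be the generator of move 2, with Dirichlet form $\mathcal E_j$. For a function $h$ of $x$, we have $M_jh=E[D_jh\mid x]$. Let $E_j^p$ and $E_j^\epsilon$ denote integration over $p_j$ and $\epsilon_j$, and put $F_j^r=E_j^p[r(p_j)F]/E\,r(p_j)$. Then
$$\mathcal D(F):=-\langle F,\mathcal SF\rangle=\sum_j\mathcal D_j(F),$$
where
$$\mathcal D_j(F)=\mathcal E_j(F)+\ell\|F-E_j^\epsilon F\|^2+\ell^3E\big[r(p_j)(F-F_j^r)^2\big]+\|F-K_jF\|^2 .$$
Since $\mathcal G_0^*$ generates contractions,
$$\langle\mathcal G^*F,F\rangle\le-\mathcal D(F),\qquad F\in\operatorname{Dom}(\mathcal G^*). \tag{6.1}$$

**Lemma 6.1.** *Let $F\in L^2(\mu)$ and $\hat F_j=E_j^pE_j^\epsilon F$. Then*
$$\|F-\Pi F\|^2\le\ell^{-3}\mathcal D(F),\qquad E\big[r(p_j)(F-\hat F_j)^2\big]\lesssim\ell^{-3}\mathcal D_j(F),\qquad\mathcal E_j(\Pi F)\le\mathcal D_j(F).$$

*Proof.* Since $r\ge1$,
$$\|F-E_j^pF\|^2\le\|F-F_j^r\|^2\le E[r(p_j)(F-F^r_j)^2].$$
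The Efron–Stein inequality, applied conditionally, gives the first claim. It also gives $\|F-\hat F_j\|^2\le\ell^{-3}\mathcal D_j(F)$.

The difference $F_j^r-\hat F_j$ does not depend on $p_j$, and $E\,r(p_j)\le2$. Hence
$$E[r(p_j)(F_j^r-\hat F_j)^2]\le4\|F-F_j^r\|^2+4\|F-\hat F_j\|^2,$$
and the second claim follows. The third is Jensen's inequality, because move 2 does not involve $(p,\epsilon)$. ∎

### 6.2 Two estimates with no dependence on the dimension

**Lemma 6.2.** *For $F\in L^2(\mu)$ and $g\in C_c^\infty(\mathbb R^d)$,*
$$|\langle F,\mathcal Gg\rangle|\le2\ell\|\nabla g\|\big\{\|F-\Pi F\|+\mathcal D(F)^{1/2}\big\}.$$

*Proof.* Write $\mathcal Gg=\sum_j(D_j-M_j)g+2\sum_jM_jg$. Given $x$, the terms of the first sum are independent and centred. By Lemma 5.1(a), that sum has squared norm at most $2\ell^2\|\nabla g\|^2$, and it is orthogonal to $\Pi F$. For the second sum, use the Cauchy–Schwarz inequality for the form $\sum_j\mathcal E_j$, and Lemma 5.1(a) again. ∎

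Let $\mathcal Lg=\sum_k(\partial_k^2g-\partial_kU\,\partial_kg)$. Because $\pi$ is positive and locally Lipschitz, this operator is essentially self-adjoint on $C_c^\infty(\mathbb R^d)\subset L^2(\pi)$ (Wielens, 1985). For $g\in C_c^\infty$, integration by parts and convexity give Bochner's inequality
$$\sum_{j,k}\|\partial_j\partial_kg\|^2=\|\mathcal Lg\|^2-E\big[\nabla g^\top\nabla^2U\,\nabla g\big]\le\|\mathcal Lg\|^2 . \tag{6.2}$$

Let $c_k$ be $\partial_kU$ truncated to $[-1/\ell,1/\ell]$. Define
$$w_k=\partial_kg,\qquad v_k=w_kc_k,\qquad\varphi_k=p_kw_k-(\epsilon_k-\ell)v_k,\qquad\Phi_g=\sum_k\varphi_k .$$
The variables $p_k$ and $\epsilon_k-\ell$ are independent and centred, with variances $2$ and $\ell^2$. Consequently
$$\Pi\Phi_g=0,\qquad\|\Phi_g\|^2\le3\|\nabla g\|^2 . \tag{6.3}$$

**Lemma 6.3.** *For $F\in L^2(\mu)$ and $g\in C_c^\infty(\mathbb R^d)$,*
$$\big|\langle F,\mathcal G\Phi_g\rangle-\ell\langle\Pi F,\mathcal Lg\rangle\big|\lesssim\mathcal D(F)^{1/2}\big\{\ell^{-1/2}\|\mathcal Lg\|+\ell^{3/2}\|\nabla g\|\big\}.$$

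*Proof.* Put $N_k=\ell\|\nabla w_k\|+\ell^3\|w_k\|$ and $\mathcal N^2=\sum_kN_k^2$. By (6.2), it suffices to bound the left side by a constant times $\ell^{-3/2}\mathcal N\,\mathcal D(F)^{1/2}$. Since $|c_k|\le1/\ell$ and $|\nabla c_k|\le1$,
$$\ell^2\|\nabla v_k\|\le\ell\|\nabla w_k\|+\ell^2\|w_k\|\le\ell^{-1}N_k . \tag{6.4}$$
We treat separately the three parts of
$$\mathcal G\Phi_g=\sum_k\mathcal A_k\varphi_k+\sum_{j\ne k}\mathcal A_j\varphi_k+\mathcal S\Phi_g .$$
The lemmas of Section 5 are applied on each line and then integrated over the other coordinates.

*Step 1: diagonal terms.* The function $\mathcal A_k\varphi_k$ depends only on $(x,p_k,\epsilon_k)$. Hence
$$\langle F,\mathcal A_k\varphi_k\rangle=\langle\Pi F,\mathcal A_k\varphi_k\rangle+\langle F-\hat F_k,T_1+T_2+T_3\rangle,$$
with the $T_i$ of Lemma 5.3 in direction $k$.

By Lemmas 5.4 and 6.1, the first term equals $\ell\langle\Pi F,\partial_kw_k-w_k\partial_kU\rangle$, up to an error $\lesssim\ell^{-3/2}N_k\mathcal D_k(F)^{1/2}$. For the others, $E^\epsilon_kT_2=0$ and $K_kT_3=0$, so
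$$\begin{aligned}
|\langle F-\hat F_k,T_1\rangle|&\le E[r(p_k)(F-\hat F_k)^2]^{1/2}\,E[T_1^2/r(p_k)]^{1/2},\\
|\langle F-\hat F_k,T_2\rangle|&\le\|F-E_k^\epsilon F\|\,\|T_2\|,\\
|\langle F-\hat F_k,T_3\rangle|&\le\|F-K_kF\|\,\|T_3\|.
\end{aligned}$$
By Lemmas 5.3 and 6.1 and the definition of $\mathcal D_k$, each is $\lesssim\ell^{-3/2}N_k\mathcal D_k(F)^{1/2}$. Sum over $k$ with the Cauchy–Schwarz inequality. The main terms add up to $\ell\langle\Pi F,\mathcal Lg\rangle$.

*Step 2: off-diagonal terms.* For $j\ne k$ we have $\mathcal A_j\varphi_k=p_kD_jw_k-(\epsilon_k-\ell)D_jv_k$. Put
$$W_k=\sum_{j\ne k}(D_j-M_j)w_k,\qquad V_k=\sum_{j\ne k}(D_j-M_j)v_k .$$
Then
$$\sum_{j\ne k}\mathcal A_j\varphi_k=\sum_k\{p_kW_k-(\epsilon_k-\ell)V_k\}+\sum_jM_j(\Phi_g-\varphi_j). \tag{6.5}$$
Neither $W_k$ nor $V_k$ depends on $(p_k,\epsilon_k)$. As in Lemma 6.2, $\|W_k\|^2\le2\ell^2\|\nabla w_k\|^2$ and $\|V_k\|^2\le2\ell^2\|\nabla v_k\|^2$. Using (6.4),
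$$\begin{aligned}
|\langle F,p_kW_k\rangle|&\lesssim\|F-E_k^pF\|\,N_k\le\ell^{-3/2}N_k\mathcal D_k(F)^{1/2},\\
|\langle F,(\epsilon_k-\ell)V_k\rangle|&\lesssim\|F-E_k^\epsilon F\|\,\ell^{-1}N_k\le\ell^{-3/2}N_k\mathcal D_k(F)^{1/2}.
\end{aligned}$$
These bounds sum over $k$ as before.

Next, orthogonality of the auxiliary variables, Lemma 5.1(a) and (6.4) give
$$\sum_j\mathcal E_j(\Phi_g-\varphi_j)\le\sum_j\mathcal E_j(\Phi_g)=\sum_{j,k}\{2\mathcal E_j(w_k)+\ell^2\mathcal E_j(v_k)\}\lesssim\ell^{-2}\mathcal N^2 . \tag{6.6}$$
So the last sum in (6.5) contributes $\lesssim\ell^{-1}\mathcal N\,\mathcal D(F)^{1/2}$.

*Step 3: reversible moves.* We have $|\langle F,\mathcal S\Phi_g\rangle|\le\mathcal D(F)^{1/2}\mathcal D(\Phi_g)^{1/2}$. The contribution of move 2 to $\mathcal D(\Phi_g)$ is bounded in (6.6). In direction $k$, moves 3, 4 and 5 contribute
$$\ell^3\|v_k\|^2,\qquad\ell^3E[r(p_k)p_k^2]\,\|w_k\|^2,\qquad\tfrac14\|T_3\|^2 .$$
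Each is $\lesssim\ell^{-3}N_k^2$. This follows, respectively, from Lemma 5.1(b) with $n=2$, from $E[r(p_k)p_k^2]\le3$, and from Lemma 5.3. Hence $\mathcal D(\Phi_g)\lesssim\ell^{-3}\mathcal N^2$. ∎

For $F\in\operatorname{Dom}(\mathcal G^*)$, we may move $\mathcal G$ onto $F$ in Lemmas 6.2 and 6.3. By density and (6.3), the first then holds for all $g\in H^1(\pi)=\operatorname{Dom}((-\mathcal L)^{1/2})$. The second holds for all $g\in\operatorname{Dom}(\mathcal L)$.

### 6.3 Proof of Theorem 1

Put $\tau=\ell^{-3}+\ell\kappa$. For $f\in L^2(\pi)$ of mean zero, let $g=(-\mathcal L)^{-1}f$ and $\Psi f=\Phi_g$. The Poincaré inequality gives $\|\nabla g\|\le\sqrt\kappa\,\|f\|$. So $\Psi$ is a bounded linear operator, with norm at most $\sqrt{3\kappa}$.

Let $F_0\in\operatorname{Dom}(\mathcal G^*)$ have mean zero. Write $F=P_t^*F_0$ and $f=\Pi F$, and put $J(t)=\langle F,\Psi f\rangle$. With $h=\Psi^*F$,
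$$J'(t)=\langle\mathcal G^*F,\Psi f\rangle+\langle\mathcal G^*F,h\rangle .$$

By Lemma 6.3, the first term is at most
$$-\ell\|f\|^2+C\mathcal D(F)^{1/2}\big(\ell^{-1/2}+\ell^{3/2}\sqrt\kappa\big)\|f\|\le-\frac\ell2\|f\|^2+C'\ell\tau\,\mathcal D(F).$$

For the second term, (6.3) shows that every $g\in\operatorname{Dom}(\mathcal L)$ satisfies
$$|\langle h,\mathcal Lg\rangle|=|\langle F-\Pi F,\Phi_g\rangle|\le\sqrt3\,\|F-\Pi F\|\,\|\nabla g\|.$$
By the spectral theorem, $h\in H^1(\pi)$ and $\|\nabla h\|\le\sqrt3\|F-\Pi F\|$. Lemmas 6.2 and 6.1 then give
$$|\langle\mathcal G^*F,h\rangle|\lesssim\ell^{-2}\mathcal D(F)\le\ell\tau\,\mathcal D(F).$$
Thus, for a universal constant $C_0\ge2$,
$$J'(t)\le-\frac\ell2\|f\|^2+C_0\ell\tau\,\mathcal D(F).$$

Define $H(t)=\|F\|^2+J(t)/(C_0\ell\tau)$. Since $\ell\tau=\ell^{-2}+\ell^2\kappa\ge2\sqrt\kappa$, we have
$$\tfrac12\|F\|^2\le H(t)\le\tfrac32\|F\|^2 .$$
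By (6.1), Lemma 6.1 and $\ell^3\ge1/\tau$,
$$H'(t)\le-\mathcal D(F)-\frac{\|f\|^2}{2C_0\tau}\le-\frac{\|F\|^2}{2C_0\tau}\le-\frac{H(t)}{3C_0\tau}.$$
It follows that $\|P_t^*F_0\|^2\le3e^{-t/(3C_0\tau)}\|F_0\|^2$. By density this holds for every $F_0$ of mean zero. Taking adjoints proves the theorem. ∎

## 7 Optimal scaling and acceptance rate

Let $t_{\rm rel}(\ell)$ be the infimum of the times at which $P_t$ has norm at most $1/2$ on functions of mean zero. The refreshment rates are tied to $\ell$ as in Algorithm 4.1.

**Theorem 2.** *For every target satisfying Assumption A and every $\ell\in(0,1]$,*
$$\ell\kappa+\frac{\sqrt\kappa}{\ell}\ \lesssim\ t_{\rm rel}(\ell)\ \lesssim\ \ell\kappa+\ell^{-3}.$$
*Hence $\inf_\ell t_{\rm rel}(\ell)$ is of exact order $\kappa^{3/4}$, and this order is attained precisely when $\ell$ is of order $\kappa^{-1/4}$. In stationarity, a guided move is accepted with probability at least $1-2\ell$.*

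*Proof.* The upper bound follows from Theorem 1.

For the lower bound, choose $g\in H^1(\pi)$ with mean zero, $\|g\|=1$ and $\|\nabla g\|^2\le2/\kappa$. Let $F\in\operatorname{Dom}(\mathcal G^*)$ with $\|F\|\le1$. By (6.1), $\int_0^\infty\mathcal D(P_s^*F)\,ds\le1/2$.

Integrate Lemma 6.2 in time. Bound $\|P_s^*F-\Pi P_s^*F\|$ either by $1$ or by Lemma 6.1. This gives
$$|\langle F-P_t^*F,g\rangle|\lesssim\frac{\ell}{\sqrt\kappa}\min\big\{t+\sqrt t,\ \ell^{-3/2}\sqrt t\big\}.$$
By density we may take $F=g$. If $P_t$ has norm at most $1/2$ on functions of mean zero, the left side is at least $1/2$. Therefore $t\gtrsim\ell\kappa$. Since $\sqrt\kappa/\ell\ge1$, we also get $t\gtrsim\sqrt\kappa/\ell$.

Finally, the rejection probability is at most $E(\Delta_j)_+\le\ell E|\partial_jU|+\ell^2\le2\ell$. ∎

The optimal acceptance rate of guided moves thus tends to one as $\kappa\to\infty$, unlike the values $0.234$ and $0.439$ of the diffusion theory. If only a bound $\bar\kappa\ge\kappa$ is known, the choice $\ell=\bar\kappa^{-1/4}$ gives $t_{\rm rel}\lesssim\bar\kappa^{3/4}$.

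**Corollary 7.1.** *Suppose that Assumption A holds and $\ell=\kappa^{-1/4}$. Let $X_t$ be the position at time $t$.*

*(a) Let the law of $X_0$ have $\chi^2$-divergence at most $M\ge1$ from $\pi$. Draw $(p,\epsilon)$ independently from their law under $\mu$. For $\delta\in(0,1/2)$, total variation distance $\delta$ from $\pi$ is reached after $O\big(d\kappa^{3/4}\log(M/\delta)\big)$ expected evaluations.*

*(b) In stationarity, a run with $n=3dt$ expected evaluations satisfies, for every $f\in L^2(\pi)$,*
$$E\Big(\frac1t\int_0^tf(X_s)\,ds-E_\pi f\Big)^2\lesssim\frac{d\kappa^{3/4}}{n}\operatorname{Var}_\pi(f).$$

*Proof.* For (a), apply the adjoint form of Theorem 1 to the centred initial density. For (b), integrate the bound that Theorem 1 gives for the autocovariance. ∎

## 8 Comparison with ordinary additive TMCMC and RWM

A standard test-function argument shows that no tuning of the ordinary algorithms achieves the bound of Corollary 7.1.

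**Theorem 3.** *Let $d\ge3$, $\kappa\ge1$ and $\pi=N(0,\operatorname{diag}(\kappa,1,\dots,1))$. This target satisfies Assumption A with $L=1$ and has condition number $\kappa$. Consider a Metropolis chain with independent, identically distributed symmetric increments $\xi$ of either of the following forms:*

*(i) $\xi=\epsilon b$ with $b\in\{-1,1\}^d$, where $\epsilon$ has any distribution, including the Cauchy;*

*(ii) $\xi\sim N(0,\sigma^2I)$, with any $\sigma>0$.*

*Then the spectral gap is at most $4/\{\kappa(d-1)\}$. The integrated autocorrelation time of $x_1$ is at least $\kappa(d-1)/2-1$.*

*Proof.* Given $\xi$, the stationary log acceptance ratio is $N(-v/2,v)$, where $v\ge\sum_{i\ge2}\xi_i^2$. Since $\min(1,e^z)\le e^{z/2}$, the mean acceptance probability is at most $e^{-v/8}$. The Dirichlet form of $x_1$ is therefore at most
$$\tfrac12E\Big[\xi_1^2\exp\Big(-\tfrac18\sum_{i\ge2}\xi_i^2\Big)\Big].$$
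In case (i), the expectation is at most $\sup_{z\ge0}ze^{-(d-1)z/8}\le8/(d-1)$. In case (ii), it equals $\sigma^2(1+\sigma^2/4)^{-(d-1)/2}$, which is at most $8/(d-1)$ by Bernoulli's inequality.

Since $\operatorname{Var}(x_1)=\kappa$, the lag-one autocorrelation $\rho_1$ of $x_1$ satisfies $1-\rho_1\le4/\{\kappa(d-1)\}$. This bounds the gap. By Jensen's inequality for the spectral measure, the integrated autocorrelation time is at least $(1+\rho_1)/(1-\rho_1)$. ∎

On this target, therefore, Algorithm 4.1 with $\ell=\kappa^{-1/4}$ has a smaller asymptotic variance per evaluation for the mean of $x_1$. As $\kappa\to\infty$, the gain over every chain in Theorem 3 is at least of order $\kappa^{1/4}$, uniformly in $d$.

## 9 Summary and conclusion

The cost $d\kappa$ of additive TMCMC and RWM is not forced by the absence of gradients, nor by the use of one scalar per move. With a stored energy and a pending step for each of $d$ orthogonal sign vectors, an exact sampler relaxes in $O(d\kappa^{3/4})$ evaluations on every target satisfying Assumption A.

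The result has the following limits.

- The constants have not been optimized, so we make no claim about performance at moderate $\kappa$.
- The mixing bound contains the logarithm of the initial $\chi^2$-divergence, which can be of order $d$ or more from a cold start.
- The algorithm is valid for non-regular targets. The rate covers a bounded support only after a transformation, such as the logit, that yields a density satisfying Assumption A.
- The exponent $3/4$ is proved optimal only within the family of Algorithm 4.1. We do not know whether an exact sampler using density values alone can attain $O(d\sqrt\kappa)$ on the whole class.

## References

- *A direct approach to transferring Poincaré inequalities from diffusions to Markov chains.* arXiv:2612.42881.
- Andrieu, C., Lee, A., Power, S. and Wang, A. Q. (2024). Explicit convergence bounds for Metropolis Markov chains: isoperimetry, spectral gaps and profiles. *Ann. Appl. Probab.* 34. arXiv:2211.08959.
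- Beskos, A., Pillai, N., Roberts, G., Sanz-Serna, J. M. and Stuart, A. (2013). Optimal tuning of the hybrid Monte Carlo algorithm. *Bernoulli* 19.
- Bobkov, S. G. (1999). Isoperimetric and analytic inequalities for log-concave probability measures. *Ann. Probab.* 27.
- Cao, Y., Lu, J. and Wang, L. (2023). On explicit $L^2$-convergence rate estimate for underdamped Langevin dynamics. *Arch. Ration. Mech. Anal.* 247.
- Creutz, M. (1983). Microcanonical Monte Carlo simulation. *Phys. Rev. Lett.* 50.
- Dey, K. K. and Bhattacharya, S. (2017). A brief tutorial on transformation based Markov chain Monte Carlo and optimal scaling of the additive transformation. *Braz. J. Probab. Stat.* 31. arXiv:1307.1446.
- Dey, K. K. and Bhattacharya, S. (2019). A brief review of optimal scaling of the main MCMC approaches and optimal scaling of additive TMCMC under non-regular cases. *Braz. J. Probab. Stat.* 33. arXiv:1405.0913.
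- Dolbeault, J., Mouhot, C. and Schmeiser, C. (2015). Hypocoercivity for linear kinetic equations conserving mass. *Trans. Amer. Math. Soc.* 367.
- Dutta, S. and Bhattacharya, S. (2014). Markov chain Monte Carlo based on deterministic transformations. *Stat. Methodol.* 16.
- Eberle, A. and Lörler, F. (2024). Non-reversible lifts of reversible diffusion processes and relaxation times. *Probab. Theory Related Fields.*
- Fox, C. and Parker, A. (2017). Accelerated Gibbs sampling of normal distributions using matrix splittings and polynomials. *Bernoulli* 23.
- Grazzi, S., Livingstone, S. and Riou-Durand, L. (2026). On randomized step sizes in Metropolis–Hastings algorithms. arXiv:2601.19710.
- Gustafson, P. (1998). A guided walk Metropolis algorithm. *Stat. Comput.* 8.
- Lew, A., Marsden, J. E., Ortiz, M. and West, M. (2003). Asynchronous variational integrators. *Arch. Ration. Mech. Anal.* 167.
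- Liu, S. and Tong, X. T. (2026). Spectral gap of Metropolis algorithms for non-smooth distributions under isoperimetry. arXiv:2601.21763.
- Lu, J. and Wang, L. (2022). On explicit $L^2$-convergence rate estimate for piecewise deterministic Markov processes in MCMC algorithms. *Ann. Appl. Probab.* 32.
- Neal, R. M. (2020). Non-reversibly updating a uniform [0,1] value for Metropolis accept/reject decisions. arXiv:2001.11950.
- Nishimura, A., Dunson, D. B. and Lu, J. (2020). Discontinuous Hamiltonian Monte Carlo for discrete parameters and discontinuous likelihoods. *Biometrika* 107.
- Nishimura, A., Zhang, Z. and Suchard, M. A. (2021). Zigzag path connects two Monte Carlo samplers: Hamiltonian counterpart to a piecewise deterministic Markov process. arXiv:2104.07694.
- OpenAI (2026). Subpolynomial query complexity for well-conditioned log-concave sampling. Preprint, github.com/openai/math.
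- Roberts, G. O., Gelman, A. and Gilks, W. R. (1997). Weak convergence and optimal scaling of random walk Metropolis algorithms. *Ann. Appl. Probab.* 7.
- Secchi, C. and Zanella, G. (2025). Spectral gap of Metropolis-within-Gibbs under log-concavity. arXiv:2509.26175.
- Wielens, N. (1985). The essential self-adjointness of generalized Schrödinger operators. *J. Funct. Anal.* 61.
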